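# Every Stationary Point of a Self-Weighted Log-Det Heuristic for Robust PCA Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust principal component analysis (PCA) is often carried out by local descent on a nonconvex objective. The known guarantees for the resulting stationary points assume a planted model. We give a formulation that needs no model. It is the log-det heuristic with optimized diagonal weights, which are required to dominate the row and column sums of the residual. For every data matrix, and at every first-order stationary point, the $\ell_1$ error plus $\mu$ times the effective rank is at most $1+O(\varepsilon)$ times the global minimum of the $\ell_1$ error plus $\mu$ times the rank. For a suitable $\mu$, every stationary point therefore has rank $O(k^2/\varepsilon^8)$ and at most $1+O(\varepsilon)$ times the error of the best rank-$k$ matrix. Majorization-minimization attains these bounds after polynomially many convex steps. No smooth concave penalty on the unweighted singular values has this property, however it is tuned. We extend the guarantee on stationary points to the $\ell_p$ loss for $1<p<2$.

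## I. Introduction

Robust PCA approximates a data matrix $A\in\mathbb R^{n\times m}$ by a low-rank matrix when some entries may be grossly wrong [1], [2]. A standard measure of fit is the entrywise $\ell_1$ norm [3]. The constrained and penalized forms of the problem are

$$\mathrm{OPT}_k\triangleq\min_{\operatorname{rank}L\le k}\|A-L\|_1,\qquad J(\mu)\triangleq\min_L\ \big[\|A-L\|_1+\mu\operatorname{rank}L\big]. \tag{1}$$

The first is NP-hard already for $k=1$ [4]. Practical methods factorize $L$, or replace the rank by a concave function of the singular values, and then descend. The best-known such replacement is the log-det heuristic [5]–[7]. Convergence analyses of these methods typically end at a stationary point, whose quality is a separate matter. This raises the question studied here: *is there an explicit objective for robust PCA whose stationary points are all nearly optimal, on every input?*

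### A. Previous Works

Two lines of work bear on this question. The first analyzes nonconvex methods under a planted model, such as an incoherent low-rank matrix plus well-spread sparse errors [8]–[11]. These results do not cover arbitrary matrices. The second gives approximation algorithms for arbitrary matrices [13]–[18]. These algorithms rely on sketching, column sampling, enumeration or convex hierarchies, and they do not describe what local descent finds. To our knowledge, no worst-case guarantee for all stationary points of a robust PCA objective has been published.

### B. Main Contributions

We answer the question affirmatively, in the bicriteria sense that is usual for (1).

1. We introduce a *self-weighted* log-det objective. All its stationary points satisfy an oracle inequality against $J(\mu)$ with leading constant $1+20\varepsilon$ (Theorem 1). There is no assumption on $A$ and no second-order condition.
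2. We bound the exact rank of every stationary point, with no dependence on $n$ or $m$ (Theorem 2). The bound is tight for our objective up to a constant factor. Majorization-minimization reaches both guarantees from any starting point (Theorem 3).
3. We show that unweighted spectral penalties and plain rank constraints admit no such guarantee (Proposition 1). We also treat nearly unrelaxed rank and $\ell_p$ losses (Section VI).

### C. Paper Organization

Section II reviews related work. Sections III and IV present the objective and the algorithm. Section V contains the main results and Section VI the extensions. Section VII concludes. Complete proofs are in the supplemental material, whose labels begin with "S".

### D. Notations

We write $\|B\|_1$, $\|B\|_2$, $\|B\|_F$ and $\|B\|_*$ for the entrywise $\ell_1$, spectral, Frobenius and nuclear norms. Rows and columns are $B_{i:}$ and $B_{:j}$. Singular values $\sigma_a$ and eigenvalues $\lambda_a$ are listed in decreasing order. A scalar function acts on a symmetric matrix through its eigenvalues. Throughout,

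$$\mu>0,\qquad 0<\varepsilon\le 1/50,\qquad N\triangleq\max\{n,m\},\qquad \delta_0\triangleq\varepsilon^3/N.$$

## II. Related Works

### A. Stationary Points under Planted Models

Ge, Jin and Zheng [9] exclude spurious local minima for a factorized objective under incoherence and sparsity conditions. Fattahi and Sojoudi [10] treat the nonnegative rank-one $\ell_1$ problem. Gong, Lai and Ma [11] study the factorized $\ell_1$ objective at the ground truth of a random model. Loh and Wainwright [12] control all stationary points of nonconvex penalized estimators under restricted strong convexity.

### B. The Log-Det Heuristic

The heuristic and its semidefinite lifting are due to Fazel, Hindi and Boyd [5]. Its convergence is studied in [6], and a local rate for matrix completion is proved in [19]. The formulation closest to ours is that of Oh, Matsushita, Kweon and Wipf [20], whose Bayesian objective also places learned variances inside log-determinants. Row and column weights for the nuclear norm appear in [21].

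### C. Worst-Case $\ell_1$ Low-Rank Approximation

Polynomial-time approximation algorithms were given in [13], [14], and an $n^{\mathrm{poly}(k/\varepsilon)}$-time scheme in [15]. Mahankali and Woodruff [16] obtain the ratio $\widetilde O(\sqrt k)$ at rank $O(k\log k\log m)$ in polynomial time. They also obtain the ratio $1+\varepsilon$ at rank $3k$ in time $2^{\mathrm{poly}(k/\varepsilon)}+\mathrm{poly}(nm)$. For $\ell_p$ with $p>2$, see [17], [18].

## III. Problem Formulation

The variable is $z=(X,Y,Z,d,e)$. Here $X\in\mathbb R^{n\times m}$ is the estimate, $Y$ and $Z$ are symmetric, and $d\in\mathbb R^n$ and $e\in\mathbb R^m$ are weights. Put $R\triangleq A-X$, $D\triangleq\operatorname{diag}(d)$ and $E\triangleq\operatorname{diag}(e)$. The feasible set $\mathcal C$ is the closed convex set given by

$$W\triangleq\begin{bmatrix}Y&X\\X^T&Z\end{bmatrix}\succeq0,\qquad d_i\ge\frac{\|R_{i:}\|_1}{\varepsilon^2}+\frac\mu n,\qquad e_j\ge\frac{\|R_{:j}\|_1}{\varepsilon^2}+\frac\mu m. \tag{2}$$

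On $\mathcal C$ we minimize

$$\Phi(z)\triangleq\|R\|_1+\frac{\varepsilon^3}{2}(\operatorname{tr}D+\operatorname{tr}E)+\frac\mu2\Big[\log\det(I+D^{-1}Y)+\log\det(I+E^{-1}Z)\Big]. \tag{3}$$

The classical heuristic instead fixes $D$ and $E$ at a multiple of the identity.

For an $n\times m$ matrix $B$, write $\widetilde B\triangleq D^{-1/2}BE^{-1/2}$. We define the *effective rank* and the *penalized error* of $z$ by

$$r\triangleq\operatorname{tr}\big(Y(Y+D)^{-1}\big),\qquad \Psi\triangleq\|A-X\|_1+\mu r. \tag{4}$$

*Remark 1.* At a stationary point, the last term of (3) equals $\mu\sum_a\log(1+\sigma_a(\widetilde X))$, and

$$r=\sum_a\frac{\sigma_a(\widetilde X)}{1+\sigma_a(\widetilde X)}.$$

This is shown in Section S-1. Thus $r$ is a soft count of the singular values that rise above the level set by the weights.

## IV. Algorithm

For positive definite $H$ and $P$, let

$$\mathcal D(H,P)\triangleq\operatorname{tr}(P^{-1}H-I)-\log\det(P^{-1}H)\ge0.$$

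Linearizing the concave functions $\log\det(Y+D)$ and $\log\det(Z+E)$ gives the majorant

$$g(z\mid P,Q)\triangleq\Phi(z)+\frac\mu2\big[\mathcal D(Y+D,P)+\mathcal D(Z+E,Q)\big]. \tag{5}$$

Up to a constant, it equals

$$\|R\|_1+\frac{\varepsilon^3}{2}(\operatorname{tr}D+\operatorname{tr}E)+\frac\mu2\Big[\operatorname{tr}\big(P^{-1}(Y+D)\big)+\operatorname{tr}\big(Q^{-1}(Z+E)\big)-\log\det D-\log\det E\Big].$$

This function is convex and coercive on $\mathcal C$, so it has a minimizer.

> **Algorithm 1: Self-weighted log-det iteration**
>
> **Input:** $A$, $\mu$, $\varepsilon$ and any $z_0\in\mathcal C$.
>
> **for** $t=0,1,2,\dots$ **do**
> 1. Set $P_t:=Y_t+D_t$ and $Q_t:=Z_t+E_t$.
> 2. Choose $z_{t+1}\in\arg\min_{z\in\mathcal C}g(z\mid P_t,Q_t)$.
> 3. If $\Phi(z_t)-\Phi(z_{t+1})\le\mu\delta_0^2/6$, **output** $z_{t+1}$.

## V. Analyses of the Stationary Points

### A. Preliminaries

**Definition 1.** A point $z\in\mathcal C$ is *stationary* if the directional derivative of $\Phi$ at $z$ toward every point of $\mathcal C$ is nonnegative. It is *$\delta$-stationary* if it minimizes $g(\cdot\mid P,Q)$ on $\mathcal C$ for some $P,Q\succ0$ such that

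$$(1-\delta)(Y+D)^{-1}\preceq P^{-1}\preceq(1+\delta)(Y+D)^{-1} \tag{6}$$

and the same relation holds between $Q$ and $Z+E$.

The convex function $g(\cdot\mid Y+D,Z+E)$ agrees with $\Phi$ to first order at $z$. Hence stationary and $0$-stationary mean the same thing.

Let $q=\operatorname{rank}W$. Factor $W$ so that $Y=UU^T$, $Z=VV^T$ and $X=UV^T$, where $U$ and $V$ have $q$ columns. Put $\widetilde U=D^{-1/2}U$, $\widetilde V=E^{-1/2}V$ and $f(x)=x/(1+x)$. Define

$$M_1=f(\widetilde U^T\widetilde U),\quad M_2=f(\widetilde V^T\widetilde V),\quad \ell_i=f(\widetilde U\widetilde U^T)_{ii},\quad \ell_j'=f(\widetilde V\widetilde V^T)_{jj}.$$

Then $r=\operatorname{tr}M_1=\sum_i\ell_i$, and we set $r'=\operatorname{tr}M_2=\sum_j\ell'_j$. Let $h_1$ and $h_2$ count the eigenvalues of $M_1$ and $M_2$ that exceed $\varepsilon$, and let $h=\max\{h_1,h_2\}$.

### B. Main Results and Key Lemmas

In Theorems 1 and 2, Corollary 1 and both lemmas, $A$ is arbitrary and $z$ is any $\delta$-stationary point with $0\le\delta\le\delta_0$.

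**Theorem 1 (Oracle inequality).**

$$\|A-X\|_1+\mu r\ \le\ (1+20\varepsilon)\,\min_L\big[\|A-L\|_1+\mu\operatorname{rank}L\big].$$

*Proof Sketch.* Stationarity supplies a matrix $G$ that is nearly a subgradient of the loss and has a small weighted spectral norm. Given a competitor $L$, we discard the rows and columns on which its error is large relative to the weights. These carry little of our residual, by (2), and little of our effective rank, by Lemma 1. On the remaining block, $X-L$ has weighted spectral norm $O(\varepsilon)$. Pairing it with $G$ yields roughly $\mu(r-h)$. Lemma 2 then shows that $h$ barely exceeds $\operatorname{rank}L$. ∎

**Theorem 2 (Exact rank).** With $s\triangleq J(\mu)/\mu$,

$$\operatorname{rank}X\le3\,(1+s/\varepsilon^3)^2.$$

For every $\varepsilon$ there are instances with arbitrarily large $s$ that have a stationary point of rank at least $(s/\varepsilon^3)^2$.

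*Proof Sketch.* Each small singular direction of $\widetilde X$ forces a singular value close to $\mu$ in $D^{1/2}GE^{1/2}$. The entries of $G$ are bounded, so this can happen only $O(\operatorname{tr}D\operatorname{tr}E/\mu^2)$ times. Hadamard matrices attain the bound. ∎

**Corollary 1.** Let $k\ge1$, $\mathrm{OPT}_k>0$ and $\varepsilon\,\mathrm{OPT}_k/(2k)\le\mu\le\varepsilon\,\mathrm{OPT}_k/k$. Then

$$\|A-X\|_1\le(1+22\varepsilon)\,\mathrm{OPT}_k,\qquad\operatorname{rank}X\le30k^2/\varepsilon^8.$$

*Proof.* We have $J(\mu)\le\mathrm{OPT}_k+\mu k\le(1+\varepsilon)\mathrm{OPT}_k$ and $s\le3k/\varepsilon$. Apply Theorems 1 and 2. ∎

Since $\sigma_{k+1}(A)\le\mathrm{OPT}_k\le N^{3/2}\sigma_{k+1}(A)$, a geometric grid of $O(\log N)$ values contains a suitable $\mu$.

**Theorem 3 (Convergence).** Algorithm 1 outputs a $\delta_0$-stationary point within $1+6\Phi(z_0)/(\mu\delta_0^2)$ iterations. From the starting point $X=A$, $Y=\|A\|_2I$, $Z=\|A\|_2I$, $d_i=\mu/n$, $e_j=\mu/m$, this number is

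$$O\big(N^3\varepsilon^{-6}\log(2+N\|A\|_2/\mu)\big).$$

If step 3 is omitted, the iterates are bounded and all their limit points are stationary.

*Proof Sketch.* Each step lowers $\Phi$ by at least the divergence term in (5), and a small divergence implies (6). ∎

The first two theorems rest on the following lemmas.

**Lemma 1 (Dual certificate).** There is a matrix $G$ such that, with $K\triangleq\mu^{-1}D^{1/2}GE^{1/2}$ and $M\triangleq\widetilde U^TK\widetilde V$, the following hold.

1. $|G_{ij}|\le1+2\varepsilon$ and $G_{ij}R_{ij}\ge|R_{ij}|$.
2. $\|K\|_2\le1+\delta$. The matrix $M$ is symmetric, and $(1-\delta)M_\nu\preceq M\preceq(1+\delta)M_\nu$ for $\nu=1,2$.
3. $r'\le1.001\,r$, $\ \|M-M_1\|_*\le\delta r$ and $\|M_1-M_2\|_*\le3\delta r$.
4. $\mu\ell_i\le2\varepsilon^3d_i$ and $\mu\ell'_j\le2\varepsilon^3e_j$.
5. $\operatorname{tr}D\le\varepsilon^{-2}\|R\|_1+\varepsilon^{-3}\mu r+\mu$. The same bound holds for $\operatorname{tr}E$ with $r'$ in place of $r$.

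**Lemma 2 (Few large directions).** If $\operatorname{rank}L\le k$, then for $\nu=1,2$,

$$\sum_{a>k}\lambda_a(M_\nu)^2\le\frac{2\varepsilon^3}{\mu}\|X-L\|_1+3\delta r. \tag{7}$$

Consequently,

$$\mu h\le\mu k+2\varepsilon\|A-L\|_1+3\varepsilon\Psi. \tag{8}$$

### C. Discussions

The standard formulations have no analogue of Corollary 1, even for $k=1$.

**Proposition 1.** Let $\Gamma\ge1$.

1. Let $A=\operatorname{diag}(\Gamma,1,\dots,1)\in\mathbb R^{n\times n}$, so that $\mathrm{OPT}_1\le n-1$. Let $\varphi:[0,\infty)\to\mathbb R$ be any nondecreasing concave $C^1$ function, which may depend on $A$. Then $\|A-X\|_1+\sum_a\varphi(\sigma_a(X))$ has a stationary point with error at least $\Gamma$ or with rank $n$.
2. For every $t\ge1$, there is an $A$ with $\mathrm{OPT}_1\le t$ such that $\|A-X\|_1$ has a local minimum of value $\Gamma$ on $\{X:\operatorname{rank}X\le t\}$.

The first part covers the nuclear norm and the classical log-det penalty, with any parameters.

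Several ingredients of our proof have precedents. The $\ell_i$ are ridge leverage scores [22], and part 4 of Lemma 1 is a regularized, one-sided form of the equation defining $\ell_1$ Lewis weights [23]. Combining such weights with residual costs is common in coreset constructions; see, for example, [24]. Removing heavy rows to control a spectral norm is familiar from [25]. Modifying an objective to improve its local optima is the idea of non-oblivious local search [26].

Our results have three limitations. First, the exact rank may be quadratic in $k$. Second, Theorem 3 counts exactly solved convex programs, and we do not analyze bit complexity. Third, we have not tried to optimize the powers of $\varepsilon$ in the design of (2) and (3).

## VI. Extensions

### A. Nearly Unrelaxed Rank

Truncating a stationary point gives a rank close to $k$. The resulting ratio has the order $\sqrt k$ obtained in [16], without the logarithmic factors in the ratio or the rank.

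**Corollary 2.** Let $k\ge1$, $\mathrm{OPT}_k>0$ and $\mathrm{OPT}_k/k\le\mu\le2\,\mathrm{OPT}_k/k$. Let $z$ be stationary, and let $S$ be the truncated singular value decomposition of $\widetilde X$ at rank $\lfloor(1+8\varepsilon)k\rfloor$. Then

$$\|A-D^{1/2}SE^{1/2}\|_1\le20\sqrt{k/\varepsilon^3}\;\mathrm{OPT}_k.$$

### B. The $\ell_p$ Loss

Fix $1<p<2$, put $b=2/p-1$, and write $\mathcal L(B)=\sum_{i,j}|B_{ij}|^p$. After rescaling $A$ by $\mu^{-1/p}$, we may take $\mu=1$. The weights are now generated by variables $w\in\mathbb R^n$ and $w'\in\mathbb R^m$ through

$$d_i=\varepsilon^{-3}w_i^{\,b},\qquad e_j=\varepsilon^{-3}(w_j')^{b}.$$

The constraints are

$$W\succeq0,\qquad w_i\ge\varepsilon^{-2}\mathcal L(R_{i:})+1/n,\qquad w'_j\ge\varepsilon^{-2}\mathcal L(R_{:j})+1/m.$$

The objective is

$$\Phi_p\triangleq\mathcal L(R)+\frac{b\varepsilon^3}{2}\Big(\sum_iw_i+\sum_jw_j'\Big)+\frac12\Big[\log\det(I+D^{-1}Y)+\log\det(I+E^{-1}Z)\Big].$$

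**Theorem 4.** Let $s=\min_L[\mathcal L(A-L)+\operatorname{rank}L]$. Every stationary point of $\Phi_p$ satisfies

$$\mathcal L(A-X)+r\le(1+20\varepsilon)\,s,\qquad\operatorname{rank}X=O\Big(\big((1+s)/\varepsilon^6\big)^{2/p}\Big),$$

where the implied constant is absolute.

## VII. Conclusion and Future Work

Once its weights adapt to the residual and to the leverage of the estimate, the log-det heuristic for robust PCA has no bad stationary points on any input. Three questions remain. Can another explicit objective achieve subquadratic rank for the $\ell_1$ loss? Does a similar result hold for the Huber loss, which lacks the homogeneity that we use? Can the number of iterations be made independent of the dimensions?

---

# Supplemental Material

The matrix inequalities used below are collected in Section S-9.

## S-1. Proof of Lemma 1

The point $z$ minimizes the convex function $g(\cdot\mid P,Q)$ subject to (2). Slater's condition holds, because $Y$, $Z$, $d$ and $e$ can be taken large. Let $\alpha_i,\beta_j\ge0$ be the multipliers of the constraints on $d_i$ and $e_j$, and let $\Lambda\succeq0$ be that of $W\succeq0$. The Karush–Kuhn–Tucker conditions, which are necessary and sufficient here, read

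$$\Lambda=\frac12\begin{bmatrix}\mu P^{-1}&-G\\-G^T&\mu Q^{-1}\end{bmatrix}\succeq0,\qquad\Lambda W=0, \tag{S-1}$$

$$G_{ij}\in\big(1+\varepsilon^{-2}(\alpha_i+\beta_j)\big)\,\partial|\cdot|(R_{ij}), \tag{S-2}$$

$$2\alpha_i=\varepsilon^3-\frac{\mu}{d_i}\big(1-d_i(P^{-1})_{ii}\big). \tag{S-3}$$

The analogue of (S-3) holds for $\beta_j$, and a positive multiplier makes its constraint tight. We argue for rows; columns are treated identically.

*Parts 1, 4 and 5.* We have $d_i((Y+D)^{-1})_{ii}=1-\ell_i$. By (6), therefore, $1-d_i(P^{-1})_{ii}=\ell_i+\xi_i$ with $|\xi_i|\le\delta$. Also $\mu\delta\le\varepsilon^3\mu/n\le\varepsilon^3d_i$. So (S-3) and $\alpha_i\ge0$ give

$$\mu\ell_i\le2\varepsilon^3d_i,\qquad\alpha_i\le\varepsilon^3.$$

This proves part 4, and (S-2) gives part 1.

If $\alpha_i>0$,  then $d_i=\varepsilon^{-2}\|R_{i:}\|_1+\mu/n$. If $\alpha_i=0$, then $d_i=\varepsilon^{-3}\mu(\ell_i+\xi_i)\le\varepsilon^{-3}\mu\ell_i+\mu/n$. Summing over $i$ proves part 5.

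*Part 2.* By (6), $P^{-1}\preceq(1+\delta)D^{-1}$ and $Q^{-1}\preceq(1+\delta)E^{-1}$. Together with $\Lambda\succeq0$, this gives $\|K\|_2\le1+\delta$. The equation $\Lambda W=0$ gives $GV=\mu P^{-1}U$ and $G^TU=\mu Q^{-1}V$. Hence

$$M=\mu^{-1}U^TGV=U^TP^{-1}U=V^TQ^{-1}V.$$

Since $U^T(Y+D)^{-1}U=M_1$ and $V^T(Z+E)^{-1}V=M_2$, the claim follows from (6).

*Part 3.* Taking traces in part 2 gives $r'\le r(1+\delta)/(1-\delta)\le1.001r$. For each unit eigenvector $x$ of $M-M_\nu$, the corresponding eigenvalue is at most $\delta x^TM_\nu x$ in absolute value. Summing over an orthonormal eigenbasis gives $\|M-M_\nu\|_*\le\delta\operatorname{tr}M_\nu$. The triangle inequality completes the proof. ∎

When $\delta=0$, part 2 gives $M=M_1=M_2$, so $\widetilde U^T\widetilde U=\widetilde V^T\widetilde V$. The nonzero singular values of $\widetilde X=\widetilde U\widetilde V^T$ are then the nonzero eigenvalues of this common matrix. This justifies Remark 1, and shows that

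$$\sigma_a(\widetilde X)=\frac{\lambda_a(M)}{1-\lambda_a(M)}\qquad(\delta=0). \tag{S-4}$$

## S-2. Proof of Lemma 2

Put $\widehat U=(I+\widetilde U\widetilde U^T)^{-1}\widetilde U$ and $\widehat V=(I+\widetilde V\widetilde V^T)^{-1}\widetilde V$. Define the linear map

$$\mathcal T(B)\triangleq\widehat U^T\widetilde B\,\widehat V.$$

Because $x/(1+x)^2\le f(x)$ for $x\ge0$, row $i$ of $\widehat U$ has squared norm at most $\ell_i$. Likewise, row $j$ of $\widehat V$ has squared norm at most $\ell'_j$. Expanding $\mathcal T(B)$ into rank-one terms and using part 4 of Lemma 1, we get

$$\|\mathcal T(B)\|_*\le\sum_{i,j}|\widetilde B_{ij}|\sqrt{\ell_i\ell_j'}\le\frac{2\varepsilon^3}{\mu}\|B\|_1. \tag{S-5}$$

Now $\mathcal T(X)=M_1M_2$, and

$$\|M_1M_2-M_\nu^2\|_*\le\|M_1-M_2\|_*\le3\delta r.$$

So the nuclear-norm distance from $M_\nu^2$ to $\mathcal T(L)$ is at most the right-hand side of (7). Since $\operatorname{rank}\mathcal T(L)\le k$, inequality (7) follows.

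The left-hand side of (7) is at least $\varepsilon^2(h_\nu-k)$. Using $\|X-L\|_1\le\|A-L\|_1+\|R\|_1$ and $\delta\le\varepsilon^3$, we obtain (8). ∎

## S-3. Proof of Theorem 1

Fix $L$ of rank $k$. Put $\Delta=A-L$ and $B=X-L=\Delta-R$.

**Step 1: Discarding rows and columns.** Call row $i$ *bad* if $\|\Delta_{i:}\|_1>\varepsilon d_i$. Call column $j$ *bad* if $\|\Delta_{:j}\|_1>\varepsilon e_j$. A superscript $\circ$ means that all bad rows and columns are set to zero. This operation is linear and commutes with the weighting. It increases neither the rank nor the spectral norm.

We have $\sum_{i\text{ bad}}d_i\le\|\Delta\|_1/\varepsilon$. By (2) and part 4 of Lemma 1,

$$\sum_{i\text{ bad}}\|R_{i:}\|_1\le\varepsilon\|\Delta\|_1,\qquad\mu\sum_{i\text{ bad}}\ell_i\le2\varepsilon^2\|\Delta\|_1, \tag{S-6}$$

and the same bounds hold for columns. Part 1 of Lemma 1 now gives

$$(1+2\varepsilon)\|\Delta\|_1\ge\langle G,\Delta^\circ\rangle=\langle G,R^\circ\rangle+\langle G,B^\circ\rangle\ge\|R\|_1-2\varepsilon\|\Delta\|_1+\mu\langle K,\widetilde B^\circ\rangle. \tag{S-7}$$

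The absolute row sums of $B^\circ$ are at most $(\varepsilon+\varepsilon^2)d_i$, and its absolute column sums are at most $(\varepsilon+\varepsilon^2)e_j$. By Lemma S-1,

$$\|\widetilde B^\circ\|_2\le\varepsilon+\varepsilon^2. \tag{S-8}$$

**Step 2: The small part of $\widetilde X$.** Let $\Pi_\nu$ be the spectral projector of $M_\nu$ for the interval $[0,\varepsilon]$. Set

$$T\triangleq\widetilde U\Pi_1\Pi_2\widetilde V^T.$$

Since $I-\Pi_\nu$ has rank $h_\nu$, we have $\operatorname{rank}(\widetilde X-T)\le2h$. Moreover, $f(x)\le\varepsilon$ implies $x\le f(x)/(1-\varepsilon)$. Hence

$$\|\widetilde U\Pi_1\|_2^2\le\frac{\varepsilon}{1-\varepsilon},\qquad\|(\widetilde U\Pi_1)_{i:}\|_2^2\le\frac{\ell_i}{1-\varepsilon}. \tag{S-9}$$

The corresponding bounds hold for $\widetilde V\Pi_2$. In particular, $\|T\|_2\le\varepsilon/(1-\varepsilon)$.

**Step 3: Three estimates.** We decompose

$$\widetilde B^\circ=T-(T-T^\circ)+(\widetilde B^\circ-T^\circ)$$

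and pair each term with $K$.

For the first term, $\langle K,T\rangle=\operatorname{tr}(M\Pi_1\Pi_2)$. Replacing $M$ by $M_1$ changes this by at most $\delta r$. Also $\operatorname{tr}(M_1\Pi_1)\ge r-h_1$ and $\|M_1\Pi_1\|_2\le\varepsilon$. Therefore

$$\langle K,T\rangle\ge\operatorname{tr}(M_1\Pi_1)-\operatorname{tr}\big(M_1\Pi_1(I-\Pi_2)\big)-\delta r\ge(1-\delta)r-(1+\varepsilon)h. \tag{S-10}$$

For the second term, write $T-T^\circ$ as the bad rows of $T$ plus the remaining entries of the bad columns. Each piece is a product of row-restricted copies of $\widetilde U\Pi_1$ and $\widetilde V\Pi_2$. By (S-6) and (S-9),

$$\|T-T^\circ\|_*\le\frac{\sqrt{r'}+\sqrt r}{1-\varepsilon}\sqrt{\frac{2\varepsilon^2\|\Delta\|_1}{\mu}}.$$

Since $\|K\|_2\le1+\delta$ and $r'\le1.001r$, it follows that

$$\mu\,|\langle K,T-T^\circ\rangle|\le4\varepsilon\sqrt{\mu r\|\Delta\|_1}\le2\varepsilon\big(\mu r+\|\Delta\|_1\big). \tag{S-11}$$

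The third term equals $(\widetilde X-T-\widetilde L)^\circ$, so its rank is at most $2h+k$. By (S-8) and Step 2, its spectral norm is at most $\varepsilon+\varepsilon^2+\varepsilon/(1-\varepsilon)\le2.1\varepsilon$. Thus

$$|\langle K,\widetilde B^\circ-T^\circ\rangle|\le3\varepsilon(2h+k). \tag{S-12}$$

**Step 4: Conclusion.** Substitute (S-10)–(S-12) into (S-7), and use $\delta\le\varepsilon$. This gives

$$(1-3\varepsilon)\Psi\le(1+6\varepsilon)\|\Delta\|_1+3\varepsilon\mu k+(1+7\varepsilon)\mu h. \tag{S-13}$$

Insert (8), noting that $1+7\varepsilon\le1.14$:

$$(1-7\varepsilon)\Psi\le(1+9\varepsilon)\|\Delta\|_1+(1+10\varepsilon)\mu k.$$

Finally, $(1+10\varepsilon)/(1-7\varepsilon)\le1+20\varepsilon$ for $\varepsilon\le1/50$. ∎

## S-4. Proof of Theorem 2

**Upper bound.** The subspace $\mathcal S=\operatorname{range}\Pi_1\cap\operatorname{range}\Pi_2$ has dimension at least $q-h_1-h_2$. Put $\gamma=(1-\varepsilon)(1-\delta)$. For $x\in\mathcal S$, part 2 of Lemma 1 gives

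$$\gamma\max\big\{\|\widetilde Ux\|_2^2,\|\widetilde Vx\|_2^2\big\}\le x^TMx\le\|\widetilde Ux\|_2\,\|K\widetilde Vx\|_2.$$

If one of $\widetilde Ux$ and $\widetilde Vx$ vanishes, this inequality shows that both do. Then $x=0$, because $q=\operatorname{rank}W$. Hence $\widetilde V$ is injective on $\mathcal S$, and $\|K\widetilde Vx\|_2\ge\gamma\|\widetilde Vx\|_2$ there. So $K$ has at least $\dim\mathcal S$ singular values of size at least $\gamma$. Since $h_1+h_2\le(r+r')/\varepsilon$,

$$\operatorname{rank}X\le q\le(r+r')/\varepsilon+\gamma^{-2}\|K\|_F^2. \tag{S-14}$$

Part 1 of Lemma 1 gives $\|K\|_F^2\le(1+2\varepsilon)^2\mu^{-2}\operatorname{tr}D\operatorname{tr}E$. Put $u=s/\varepsilon^3$. Theorem 1 gives $\Psi\le1.4\mu s$. By parts 3 and 5 of Lemma 1,

$$\operatorname{tr}D\le\mu(1.4u+1),\qquad\operatorname{tr}E\le1.001\,\mu(1.4u+1),\qquad(r+r')/\varepsilon\le u.$$

Therefore $q\le u+1.13(1.4u+1)^2\le3(1+u)^2$.

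**Lower bound.** Let $A$ be a Hadamard matrix of order $n\ge2$. Set

$$\mu=\sqrt n\,(n/\varepsilon^3+\sqrt n),\qquad X=A,\qquad Y=Z=\sqrt n\,I,\qquad d_i=e_j=n/\varepsilon^3.$$

This point is feasible, and $Y+D=Z+E=(\mu/\sqrt n)I$. With this choice of $P$ and $Q$, conditions (S-1)–(S-3) hold for $G=A$ and $\alpha=\beta=0$. The point is therefore stationary.

Taking $L=0$ shows that $s\le n^2/\mu\le\varepsilon^3\sqrt n$. Hence $\operatorname{rank}X=n\ge(s/\varepsilon^3)^2$. The upper bound forces $s\to\infty$ as $n\to\infty$. ∎

## S-5. Proof of Theorem 3

We have $g(z_{t+1}\mid P_t,Q_t)\le g(z_t\mid P_t,Q_t)=\Phi(z_t)$. By (5),

$$\frac\mu2\big[\mathcal D(P_{t+1},P_t)+\mathcal D(Q_{t+1},Q_t)\big]\le\Phi(z_t)-\Phi(z_{t+1}). \tag{S-15}$$

Since $\Phi\ge0$, the test in step 3 succeeds within the stated number of iterations. At that time both divergences are at most $\delta_0^2/3$.

The divergence $\mathcal D(H,P)$ is the sum of $x-1-\log x$ over the eigenvalues $x$ of $P^{-1}H$. A term exceeds $\delta_0^2/3$ whenever $|x-1|>\delta_0$. So all these eigenvalues lie in $[1-\delta_0,1+\delta_0]$, which is (6).

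For the specified starting point, $\Phi(z_0)/\mu\le\varepsilon^3+N\log(1+N\|A\|_2/\mu)$. This gives the second iteration bound.

Now omit step 3. The iterates stay in a sublevel set of $\Phi$ on $\mathcal C$, and such sets are compact. By (S-15), $P_{t+1}-P_t\to0$ and $Q_{t+1}-Q_t\to0$. Suppose that $z_{t+1}\to z$ along a subsequence. For any $z'\in\mathcal C$, pass to the limit in

$$g(z_{t+1}\mid P_t,Q_t)\le g(z'\mid P_t,Q_t).$$

This shows that $z$ minimizes $g(\cdot\mid Y+D,Z+E)$, so $z$ is stationary. ∎

## S-6. Proof of Proposition 1

*Part 1.* Suppose that $\varphi'(0)\ge1$. The directional derivative at $X=0$ along $B$ is

$$-\operatorname{tr}B+\sum_{i\ne j}|B_{ij}|+\varphi'(0)\|B\|_*\ge0.$$

So $X=0$ is stationary, and its error is $\Gamma+n-1$.

Suppose instead that $\varphi'(0)<1$. Then $0\le\varphi'<1$ everywhere. The directional derivative at $X=A$ is

$$\|B\|_1+\sum_i\varphi'(A_{ii})B_{ii}\ge0.$$

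So $X=A$ is stationary, and its rank is $n$.

*Part 2.* Take $A=\operatorname{diag}(I_t,\Gamma)$ and $X_0=\operatorname{diag}(I_t,0)$. Every matrix of rank at most $t$ that is close enough to $X_0$ has the form

$$\begin{bmatrix}C&x\\y^T&y^TC^{-1}x\end{bmatrix},\qquad\|C^{-1}\|_2\le2,\quad\|y\|_2\le\tfrac12.$$

Its error is at least $\|x\|_1+\Gamma-|y^TC^{-1}x|\ge\Gamma$, and $\Gamma$ is the error of $X_0$. ∎

## S-7. Proof of Corollary 2

Let $L$ attain $\mathrm{OPT}_k$. Since $J(\mu)\le2\mu k$, Theorem 1 gives $\Psi\le2.8\mu k$. Hence $\|X-L\|_1\le4\mu k$.

Inequality (7) with $\delta=0$ yields $\sum_{a>k}\lambda_a(M)^2\le8\varepsilon^3k$. In particular, $h\le(1+8\varepsilon)k$. Every discarded index $a$ therefore satisfies $a>k$ and $\lambda_a(M)\le\varepsilon$. By (S-4),

$$\|\widetilde X-S\|_F\le3\sqrt{\varepsilon^3k}.$$

Part 5 of Lemma 1 gives $\operatorname{tr}D,\operatorname{tr}E\le3\mu k/\varepsilon^3$. By the Cauchy–Schwarz inequality,

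$$\|X-D^{1/2}SE^{1/2}\|_1\le\sqrt{\operatorname{tr}D\operatorname{tr}E}\;\|\widetilde X-S\|_F\le18\sqrt{k/\varepsilon^3}\;\mathrm{OPT}_k.$$

Adding $\|R\|_1\le5.6\,\mathrm{OPT}_k$ completes the proof. ∎

## S-8. Proof of Theorem 4

We keep the earlier notation, with $\mu=1$ and $\Psi=\mathcal L(R)+r$.

**Step 1: Optimality conditions.** The objective is $C^1$, the constraints are convex, and Slater's condition holds. At a stationary point, (S-1) therefore holds with $P=Y+D$ and $Q=Z+E$. Conditions (S-2) and (S-3) become

$$G_{ij}=\omega_{ij}\,p\,|R_{ij}|^{p-1}\operatorname{sgn}R_{ij},\qquad\omega_{ij}=1+\varepsilon^{-2}(\alpha_i+\beta_j),\qquad2\alpha_i=b\,(\varepsilon^3-\ell_i/w_i).$$

As in Section S-1, we obtain $\|K\|_2\le1$, $M=M_1=M_2$ and

$$1\le\omega_{ij}\le1+\varepsilon,\qquad\ell_i\le\varepsilon^3w_i,\qquad\sum_iw_i\le1+\Psi/\varepsilon^3. \tag{S-16}$$

The same bounds hold for columns.

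**Step 2: Splitting $X-L$.** Fix $L$ of rank $k$, and put $\Delta=A-L$ and $B=X-L$. Then $|B_{ij}|^p\le2|\Delta_{ij}|^p+2|R_{ij}|^p$. Write $B=B'+B''$, where $B'$ keeps the entries with $|B_{ij}|^p>w_iw'_j$. The definition of the weights gives

$$|\widetilde B'_{ij}|\le\varepsilon^3\frac{|B_{ij}|^p}{\sqrt{w_iw_j'}},\qquad|\widetilde B''_{ij}|^2\le\varepsilon^6|B_{ij}|^p. \tag{S-17}$$

The first inequality in (S-5), together with (S-16), yields $\|\mathcal T(B')\|_*\le\varepsilon^6\mathcal L(B)$. Since $\widehat U$ and $\widehat V$ are contractions, $\|\mathcal T(B'')\|_F^2\le\varepsilon^6\mathcal L(B)$.

These two matrices have at most $2\varepsilon^4\mathcal L(B)$ and $4\varepsilon^2\mathcal L(B)$ singular values above $\varepsilon^2/2$, respectively. Apply Weyl's inequality to $M^2=\mathcal T(L)+\mathcal T(B')+\mathcal T(B'')$ to get

$$h\le k+5\varepsilon^2\mathcal L(B)\le k+\varepsilon\big(\mathcal L(\Delta)+\mathcal L(R)\big). \tag{S-18}$$

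**Step 3: The oracle inequality.** Call row $i$ bad if $\mathcal L(\Delta_{i:})>\varepsilon w_i$, and define bad columns likewise. Then (S-6) holds with $\mathcal L$ in place of $\|\cdot\|_1$. So do (S-10), with $\delta=0$, and (S-11).

Convexity of $|\cdot|^p$ replaces (S-7) by

$$(1+\varepsilon)\mathcal L(\Delta)\ge\sum_{i,j}\omega_{ij}|\Delta^\circ_{ij}|^p\ge\mathcal L(R^\circ)+\langle G,B^\circ\rangle\ge\mathcal L(R)-2\varepsilon\mathcal L(\Delta)+\langle K,\widetilde B^\circ\rangle.$$

By (S-17) and Lemma S-1 with the weights $w$ and $w'$,

$$\|(\widetilde B')^\circ\|_2\le2\varepsilon^3(\varepsilon+\varepsilon^2).$$

The matrix $\widetilde B^\circ-T^\circ$ has rank at most $2h+k$. It is the sum of a matrix of spectral norm at most $2\varepsilon$ and a matrix of Frobenius norm at most $\varepsilon^3\mathcal L(B)^{1/2}$. Lemma S-2 therefore replaces (S-12) by

$$|\langle K,\widetilde B^\circ-T^\circ\rangle|\le2\varepsilon(2h+k)+\varepsilon^3\sqrt{(2h+k)\,\mathcal L(B)}\le3\varepsilon(2h+k)+\varepsilon^3\big(\mathcal L(\Delta)+\mathcal L(R)\big).$$

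Combining these bounds gives

$$(1-3\varepsilon)\Psi\le(1+6\varepsilon)\mathcal L(\Delta)+3\varepsilon k+(1+7\varepsilon)h.$$

This is the analogue of (S-13), and (S-18) implies the analogue of (8). Step 4 of Section S-3 now yields $\Psi\le(1+20\varepsilon)s$.

**Step 4: The rank.** Inequality (S-14) used only (S-1), so it still holds. We have $G_{ij}^2\le5|R_{ij}|^{p(1-b)}$. By Hölder's inequality and (S-16),

$$\|K\|_F^2\le5\varepsilon^{-6}\sum_{i,j}|R_{ij}|^{p(1-b)}(w_iw_j')^b\le5\varepsilon^{-6}\,\Psi^{1-b}\,(1+\Psi/\varepsilon^3)^{2b}.$$

Since $\Psi\le1.4s$ and $1+b=2/p$, the rank bound follows. ∎

## S-9. Technical Lemmas

We use the following standard facts [27], for matrices of compatible sizes.

- $|\langle B,C\rangle|\le\|B\|_2\|C\|_*$ and $\|BC^T\|_*\le\|B\|_F\|C\|_F$.
- If $\operatorname{rank}C\le k$, then $\sum_{a>k}\sigma_a(B)\le\|B-C\|_*$ (Mirsky).
- $\sigma_{i+j+1}(B+C)\le\sigma_{i+1}(B)+\sigma_{j+1}(C)$ (Weyl).

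**Lemma S-1 (Schur test).** Let $d$ and $e$ be positive vectors. Suppose that $\|B_{i:}\|_1\le\theta d_i$ and $\|B_{:j}\|_1\le\theta e_j$ for all $i$ and $j$. Then $\|D^{-1/2}BE^{-1/2}\|_2\le\theta$.

*Proof.* By the Cauchy–Schwarz inequality,

$$\sum_{i,j}\frac{|B_{ij}x_iy_j|}{\sqrt{d_ie_j}}\le\Big(\sum_{i,j}\frac{|B_{ij}|x_i^2}{d_i}\Big)^{1/2}\Big(\sum_{i,j}\frac{|B_{ij}|y_j^2}{e_j}\Big)^{1/2}\le\theta\|x\|_2\|y\|_2.$$

∎

**Lemma S-2.** If $\operatorname{rank}(B+C)\le t$, then $\|B+C\|_*\le t\|B\|_2+\sqrt t\,\|C\|_F$.

*Proof.* The singular value decomposition gives a partial isometry $O$ of rank at most $t$ with $\|B+C\|_*=\langle O,B+C\rangle$. The claim follows from $\|O\|_*\le t$ and $\|O\|_F\le\sqrt t$. ∎
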